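# A short convergence proof for scaling policy iteration in discrete-time linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling policy iteration (SPI), introduced by Pang, Tang, Cheng and He, computes the linear quadratic regulator from an arbitrary initial gain. This paper proves its convergence from a single monotone sequence, built from the inverses of the value matrices. The assumptions are the original ones: controllability, observability and, in the model-free case, exact data satisfying a rank condition. The original convergence theorems are false as printed, because the scale need not approach one. We prove that every admissible run converges, and that for a nonzero state matrix the limit is optimal exactly when the scale tends to one. We also give model-based and model-free step rules under which the scale reaches one in finitely many iterations. The convergence of ordinary policy iteration is not assumed; it is a special case.

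## 1. Introduction

Policy iteration (PI) is a standard method for the linear quadratic regulator (LQR) problem. It converges from any stabilizing gain (Hewer, 1971), and reinforcement learning allows it to be run on measured data (Kiumarsi et al., 2017). However, a stabilizing gain may be unavailable when the dynamics are unknown.

A common remedy is to start from a damped system and remove the damping gradually. Lamperski (2020) combined PI with a search for the discount factor, and Chen et al. (2022) gave a continuous-time homotopy. Perdomo et al. (2021) and Zhao et al. (2022) proved finite termination for policy gradient methods that bring the discounted cost below a prescribed level before each change of discount. For stochastic systems, Handwerker et al. (2026) run PI to convergence at each level. Cao et al. (2026) make one improvement per level, and prove finite termination assuming that the value matrices stay bounded.

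The SPI algorithms of Pang et al. (2024) also make one improvement per level, as do the related schemes of Li and Dong (2024, 2025). The main results of Pang et al., their Theorems 3 and 6, assert convergence to the optimal solution in the model-based and model-free settings. The argument has three stages: an induction preserves stability, a product of factors $c_i>1$ is claimed to reach a prescribed level, and Hewer's theorem is invoked. The second stage fails, since such a product may converge. A correct proof must rule out that the permitted steps shrink to nothing, although a step near the stability boundary can make the value matrix arbitrarily large.

This paper handles that difficulty by inverting the value matrices. Its contributions are as follows.

- Firstly, one comparison lemma replaces both the stability induction and Hewer's theorem. It already settles every run whose scale reaches one.
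- Secondly, a determinant identity shows that the inverse value matrix is Lipschitz in the scale, uniformly in the gain. This makes $P_i^{-1}+\beta s_iI$ monotone and determines the limit of every admissible run. To our knowledge this argument is new.
- Thirdly, we obtain the exact condition under which the original conclusions hold, together with step rules that guarantee it.

Section 2 fixes the setting. Sections 3 and 4 treat the model-based and model-free algorithms, Section 5 gives counterexamples to the printed statements, and Section 6 concludes.

**Notation.** Inequalities between symmetric matrices refer to the semidefinite order. The symbols $\rho(\cdot)$, $\sigma(\cdot)$ and $\|\cdot\|$ denote the spectral radius, the smallest singular value and the spectral norm. A matrix is Schur stable if its spectral radius is less than one.

## 2. Problem formulation and preliminaries

Consider the system
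$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$
with cost $\sum_{k\ge0}(x_k^TQx_k+u_k^TRu_k)$, where $Q\ge0$ and $R>0$.

**Assumption 1.** $(A,B)$ is controllable and $(A,\sqrt Q)$ is observable.

This assumption holds throughout the paper.

**Problem 1.** Starting from an arbitrary gain, compute the stabilizing feedback $u_k=-K^*x_k$ of least cost.

Write $A_K=A-BK$ and $W_K=Q+K^TRK$. For a scale $0<s\le1$ and $P>0$, define
$$G_s(P)=(B^TPB+s^{-2}R)^{-1}B^TPA,\qquad T_s(P)=Q+A^T(s^{-2}P^{-1}+BR^{-1}B^T)^{-1}A.\tag{2}$$
Completing the square and using the matrix inversion lemma gives
$$x^TT_s(P)x=\min_u\big[x^TQx+u^TRu+s^2(Ax+Bu)^TP(Ax+Bu)\big],\tag{3}$$
with minimizer $u=-G_s(P)x$. Hence
$$T_s(P)\le W_K+s^2A_K^TPA_K,\quad\text{with equality for }K=G_s(P).\tag{4}$$
The algebraic Riccati equation is $P=T_1(P)$. Its positive definite solution is denoted by $P^*$, and Problem 1 is solved by $K^*=G_1(P^*)$ (Lewis et al., 2012).

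If $s\rho(A_K)<1$, the Lyapunov equation $P=W_K+s^2A_K^TPA_K$ has the unique solution
$$P(K,s)=\sum_{k\ge0}s^{2k}(A_K^k)^TW_KA_K^k.\tag{5}$$
For any $K$, let $N(K,s)$ be the sum of the first $n$ terms in (5).

Fix $s_0\in(0,1]$. Along (1), the sum $\sum_{k<n}s_0^{2k}(x_k^TQx_k+u_k^TRu_k)$ is a quadratic form in $(x_0,u_0,\dots,u_{n-1})$. It is positive definite: if it vanishes, then every $u_k=0$, and observability gives $x_0=0$. So there is an $\alpha>0$ such that
$$N(K,s)\ge\alpha I\qquad\text{for all }K\text{ and all }s\ge s_0.\tag{6}$$

The following comparison is the classical one behind PI.

**Lemma 1.** *Let $s\ge s_0$, $X\ge0$ and $W_K+s^2A_K^TXA_K\le X$. Then $s\rho(A_K)<1$ and $\alpha I\le P(K,s)\le X$.*

**Proof.** Iterating the hypothesis shows that $X$ bounds every partial sum of (5). Put $E=(sA_K)^n$ and group the terms in blocks of $n$. By (6), $\alpha\sum_j(E^j)^TE^j\le X$. Thus $E^j\to0$, which gives $s\rho(A_K)<1$. The bounds on $P(K,s)$ follow from (6) and the bound on the partial sums. ∎

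## 3. Model-based SPI algorithm analysis

We state the algorithm in terms of one scale $s_i$, which is the quantity $\prod_{j\le i}c_j/b$ of Pang et al. (2024), capped at one.

**Algorithm 1 (model-based SPI).** Take any $K_0$ and any $b>\rho(A_{K_0})$. Set $s_0=\min\{1,1/b\}$. For $i=0,1,2,\dots$:

1. Compute $P_i=P(K_i,s_i)$.
2. Set $K_{i+1}=G_{s_i}(P_i)$ and $F_i=s_iA_{K_{i+1}}$.
3. Choose a factor $c_{i+1}\ge1$ with $c_{i+1}\rho(F_i)<1$, and set $s_{i+1}=\min\{1,c_{i+1}s_i\}$.

Factors as in Step 3 are called *admissible*. The original algorithm, with its stopping tests removed, is the case where $c_{i+1}>1$ whenever $s_i<1$. Once $s_i=1$, the iteration is ordinary PI.

**Lemma 2.** *Algorithm 1 is well defined, every $F_i$ is Schur stable, and $X_i:=T_{s_i}(P_i)$ satisfies*
$$\alpha I\le P(K_{i+1},s_i)\le X_i\le P_i.\tag{7}$$

**Proof.** Suppose $s_i\rho(A_{K_i})<1$, as is true for $i=0$. Then $P_i\ge\alpha I$ by (6). Applying (4) to $K_i$ gives $X_i\le P_i$, and applying it to $K_{i+1}$ gives
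$$X_i=W_{K_{i+1}}+F_i^TP_iF_i\ge W_{K_{i+1}}+F_i^TX_iF_i.$$
Lemma 1 yields $\rho(F_i)<1$ and (7). So admissible factors exist, and each of them gives $s_{i+1}\rho(A_{K_{i+1}})<1$. ∎

**Remark 1.** If the scale reaches one, the convergence proof is already finished. From then on, (7) reads
$$\alpha I\le P_{i+1}\le T_1(P_i)\le P_i,$$
so $P_i$ decreases to a positive definite fixed point of $T_1$, namely $P^*$. This is Hewer's monotonicity argument, and it covers every run to which the proof in Pang et al. (2024) applies. The rest of this section supplies what that proof lacks.

Raising the scale can increase $P(K,s)$ without bound. Its inverse, however, changes only a little.

**Lemma 3.** *There is a constant $\beta\ge0$, depending only on $n$, $s_0$ and $\alpha$, such that*
$$P(K,s)^{-1}\le P(K,t)^{-1}+\beta(t-s)I$$
*whenever $s_0\le s\le t\le1$ and $t\rho(A_K)<1$.*

**Proof.** Put $N=N(K,s)$, $E=(sA_K)^n$ and $\kappa=(t/s)^{2n}$, so that $\kappa\rho(E)^2<1$. For $\tau\in\{1,\kappa\}$ define
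$$S_\tau=\sum_{j\ge0}\tau^j(E^j)^TNE^j,\qquad D_\tau=N^{-1}-S_\tau^{-1}.$$
Since $N\le S_1\le S_\kappa$, we have $0\le D_1\le D_\kappa$. Since $S_\tau-N=\tau E^TS_\tau E$, we have $D_\tau=\tau N^{-1}E^TS_\tau ES_\tau^{-1}$. Therefore
$$\det D_\tau=\tau^n(\det E)^2/\det N.$$
If $E$ is invertible, the eigenvalues of $D_1^{-1/2}D_\kappa D_1^{-1/2}$ are thus at least $1$ and have product $\kappa^n$. Each is then at most $\kappa^n$, that is,
$$D_\kappa\le\kappa^nD_1.$$
For singular $E$, the same inequality follows by replacing $E$ with $E+\varepsilon I$, keeping $N$ fixed, and letting $\varepsilon\to0$.

Grouping (5) in blocks of $n$ gives $P(K,s)=S_1$ and $P(K,t)\le\kappa S_\kappa$. Both $D_1$ and $S_\kappa^{-1}$ are at most $N^{-1}\le\alpha^{-1}I$. Hence
$$P(K,s)^{-1}-P(K,t)^{-1}\le(D_\kappa-D_1)+(1-\kappa^{-1})S_\kappa^{-1}\le(\kappa^n-\kappa^{-1})\alpha^{-1}I.$$
The last coefficient is a smooth function of $(s,t)\in[s_0,1]^2$ that vanishes for $s=t$. It is therefore at most $\beta(t-s)$. ∎

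**Theorem 4.** *Under Assumption 1, run Algorithm 1 with any $K_0$, any $b>\rho(A_{K_0})$ and any admissible factors. Let $s_\infty=\lim s_i$.*

*(i) $P_i$ converges to the unique positive definite solution $P_\infty$ of $P=T_{s_\infty}(P)$. Moreover, $K_i\to G_{s_\infty}(P_\infty)$, and $F_i$ converges to a Schur stable matrix.*

*(ii) $(P_i,K_i)\to(P^*,K^*)$ if and only if $s_\infty=1$ or $A=0$.*

*(iii) Suppose that*
$$c_{i+1}\ge1+\theta_i\big(1-\rho(F_i)\big)\quad\text{whenever }s_i<1,\tag{8}$$
*where $\theta_i\ge0$ and $\sum\theta_i=\infty$. Then $s_i=1$ after finitely many iterations, and $(P_i,K_i)\to(P^*,K^*)$.*

**Proof.** (i) By (7) and Lemma 3,
$$P_i^{-1}+\beta s_iI\ \le\ X_i^{-1}+\beta s_iI\ \le\ P_{i+1}^{-1}+\beta s_{i+1}I\ \le\ (\alpha^{-1}+\beta)I.$$
A bounded monotone sequence converges. Hence $P_i^{-1}$ and $X_i^{-1}$ have a common limit $Y\ge0$.

We show that $Y$ is invertible. Suppose that $Ax+Bu=Yw$. Controllability makes $[A\ B]$ surjective, so there are $(\xi_i,v_i)\to(x,u)$ with $A\xi_i+Bv_i=P_i^{-1}w$. By (3),
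$$\xi_i^TX_i\xi_i\le\xi_i^TQ\xi_i+v_i^TRv_i+w^TP_i^{-1}w,$$
and the right side is bounded. For $z\in\ker Y$, the Cauchy–Schwarz inequality gives
$$(z^T\xi_i)^2\le(z^TX_i^{-1}z)(\xi_i^TX_i\xi_i)\to0.$$
So $x\perp\ker Y$, that is, $x\in\operatorname{range}Y$. Thus any state that can be steered into $\operatorname{range}Y$ in one step already lies there. Every state can be steered to $0$ in finitely many steps, so $\operatorname{range}Y=\mathbb R^n$.

It follows that $P_i$ and $X_i=T_{s_i}(P_i)$ both tend to $P_\infty:=Y^{-1}$. By continuity, $P_\infty=T_{s_\infty}(P_\infty)$ and $K_i\to K_\infty:=G_{s_\infty}(P_\infty)$. By (4) and Lemma 1, the matrix $F=s_\infty A_{K_\infty}=\lim F_i$ is Schur stable.

If $P>0$ is another fixed point, (4) gives $P-P_\infty\le F^T(P-P_\infty)F$, and iteration gives $P\le P_\infty$. Exchanging the two fixed points proves uniqueness.

(ii) If $s_\infty=1$, apply (i). If $A=0$, then $T_s$ and $G_s$ do not depend on $s$, and (i) applies again. Conversely, $P_\infty=P^*$ implies $T_{s_\infty}(P^*)=T_1(P^*)$. The matrix between $A^T$ and $A$ in (2) is strictly increasing in $s$, so $s_\infty=1$ or $A=0$.

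(iii) By Lemma 2 and (i), $r:=\sup_i\rho(F_i)<1$. If $s_i<1$ for all $i$, then
$$s_i=s_0c_1\cdots c_i\ge s_0\Big(1+(1-r)\sum_{j<i}\theta_j\Big)\to\infty,$$
a contradiction. Now apply (ii). ∎

**Remark 2.** Part (ii) shows that the hypothesis $s_\infty=1$ is the weakest possible correction of the original theorem when $A\ne0$. Part (iii) shows that it is easy to meet. Condition (8) covers factors bounded away from one, which the original proof uses tacitly. Since $1/\rho-1\ge1-\rho$ for $0<\rho<1$, it also covers steps that take at least a fixed fraction of the permitted interval, however close to its upper end. The explicit choice $c_{i+1}=2-\rho(F_i)$ is always admissible and satisfies (8).

**Remark 3.** Determinant identities like the one in Lemma 3 are familiar for Lyapunov equations; see Gillberg and Löfberg (2026) for a recent use. Here the identity converts monotonicity in the scale into a Lipschitz bound that does not depend on the gain.

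## 4. Model-free SPI algorithm analysis

### 4.1. Policy evaluation from data

Let $(x_k,u_k,x_{k+1})$, $0\le k<l$, be exact samples of (1). The rank condition of Pang et al. (2024) says that the quadratic monomials in $(x_k,u_k)$ form a data matrix of rank $(n+m)(n+m+1)/2$. Equivalently:

**Assumption 2.** No nonzero quadratic form on $\mathbb R^{n+m}$ vanishes at all the points $(x_k,u_k)$.

Given $K$, $s$ and a symmetric $W$, consider the following linear equations, for $0\le k<l$, in the unknowns $P=P^T$, $M$ and $L=L^T$:
$$x_k^T(P-W)x_k=s^2\big[x_{k+1}^TPx_{k+1}-2x_k^TM(Kx_k+u_k)-u_k^TLu_k+x_k^TK^TLKx_k\big].\tag{9}$$
For $W=W_K$, this is the regression of Pang et al. The next lemma condenses the usual off-policy argument (Kiumarsi et al., 2017; Pang et al., 2024).

**Lemma 5.** *Under Assumption 2, $(P,M,L)$ solves (9) if and only if*
$$P=W+s^2A_K^TPA_K,\qquad M=A^TPB,\qquad L=B^TPB.$$

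**Proof.** Substitute $x_{k+1}=Ax_k+Bu_k$. By Assumption 2, (9) is equivalent to the same identity for all $(x,u)$. The terms quadratic in $u$ give $L=B^TPB$, and the mixed terms give $M=A^TPB$. With these values the bracket equals $x^TA_K^TPA_Kx$. ∎

So (9) has a unique solution whenever $s\rho(A_K)<1$. For $(K,s,W)=(K_i,s_i,W_{K_i})$, that solution gives $P_i$ and $K_{i+1}=(L+s_i^{-2}R)^{-1}M^T$.

### 4.2. Choice of $b$

Following Pang et al., start from some $b\ge1$. Increase it by a fixed $\delta>0$ until (9), with $(K,s,W)=(K_0,1/b,W_{K_0})$, has a solution with $P>0$. By Lemma 5, Lemma 1 and (5)–(6), this happens exactly when $b>\rho(A_{K_0})$. The search therefore ends with a valid $b$.

### 4.3. Choice of $c_i$

The original rule uses $\mathcal Q_i=P_i-W_{K_{i+1}}$ and prescribes
$$c_{i+1}=1\ \text{ if }\mathcal Q_i\text{ is singular},\qquad 1<c_{i+1}<\sigma(P_i\mathcal Q_i^{-1})^{1/2}\ \text{ otherwise}.\tag{10}$$
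This rule can stall forever, as Section 5 shows. As a replacement, let $Z_i$ be the $P$-component of the solution of (9) for $(K,s,W)=(K_{i+1},s_i,I)$, and set
$$c_{i+1}=\big(1+\|Z_i\|^{-1}\big)^{1/2}.\tag{11}$$
This requires one more linear solve on the same data, and no search. Reading a safe step from a Lyapunov matrix is the idea of Zhao et al. (2022) and of (10). The weight $I$ makes it work when $Q$ is only semidefinite.

### 4.4. Convergence of the model-free algorithm

**Algorithm 2 (model-free SPI).** Take any $K_0$, and find $b$ as in Section 4.2. Run Algorithm 1, computing $P_i$ and $K_{i+1}$ from (9). While $s_i<1$, take $c_{i+1}$ from (10) or (11).

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $K_0$ be arbitrary.*

*(i) Every infinite run of Algorithm 2 is an admissible run of Algorithm 1. In particular, it converges, and its limit is $(P^*,K^*)$ if and only if $s_\infty=1$ or $A=0$.*

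*(ii) With rule (11), every step is defined, $s_i=1$ after finitely many iterations, and $(P_i,K_i)\to(P^*,K^*)$.*

**Proof.** (i) By Lemma 5 and induction, it suffices to check that each factor is admissible. The factor $1$ is admissible by Lemma 2.

In the second case of (10), the inequality $X_i\le P_i$ gives $0\le F_i^TP_iF_i\le\mathcal Q_i$, so $\mathcal Q_i>0$. The eigenvalues of $P_i\mathcal Q_i^{-1}$ are positive and at least $\sigma(P_i\mathcal Q_i^{-1})>c_{i+1}^2$. Hence
$$c_{i+1}^2F_i^TP_iF_i\le c_{i+1}^2\mathcal Q_i<P_i,$$
and $c_{i+1}\rho(F_i)<1$.

For (11), Lemmas 2 and 5 give $Z_i=I+F_i^TZ_iF_i\ge I$. With $\mu=\|Z_i\|^{-1}$, we get $F_i^TZ_iF_i\le(1-\mu)Z_i$. Therefore
$$c_{i+1}^2\rho(F_i)^2\le(1+\mu)(1-\mu)<1.$$
Theorem 4 now applies.

(ii) The preceding paragraph shows that every step is defined. Suppose that $s_i<1$ for all $i$. By Theorem 4(i), $F_i$ tends to a Schur stable matrix, so $Z_i$ converges. Then $\inf_{i\ge1}c_i>1$ by (11), and $s_i=s_0c_1\cdots c_i\to\infty$, a contradiction. Theorem 4(ii) finishes the proof. ∎

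## 5. Examples

The following examples show that Theorems 3 and 6 of Pang et al. (2024) cannot hold without correction.

**Example 1 (model-based).** Take any system satisfying Assumption 1 with $A\ne0$, and any valid $b>1$. At each step choose an admissible factor with $1<c_i\le b^{2^{-i-1}}$, which Lemma 2 allows. All requirements of the original algorithm are met, but $\prod_{i\ge1}c_i\le b^{1/2}$. Hence $s_\infty\le b^{-1/2}<1$, and by Theorem 4, $P_i$ converges to a matrix other than $P^*$.

**Example 2 (model-free).** Let
$$A=\begin{bmatrix}0&1\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I,\qquad R=1,\qquad K_0=0.$$
Assumption 1 holds, and generic inputs give data satisfying Assumption 2. The search returns some $b>2$.

The vector $e=(1,0)^T$ satisfies $Ae=0$, so $K_ie=0$ for all $i$. The Lyapunov equation then gives $P_ie=Qe$, whence $\mathcal Q_ie=0$. Rule (10) therefore forces $c_i=1$ at every step. The scale stays at $1/b$, and the limit is not $P^*$. With rule (11), the same data yield $(P^*,K^*)$ by Theorem 6(ii).

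## 6. Conclusion

For controllable and observable LQR problems, the convergence of SPI follows from the monotonicity of $P_i^{-1}+\beta s_iI$. Every admissible run converges to the Riccati solution at its limiting scale. For $A\ne0$, the original conclusion holds exactly when that scale is one. Rule (8) guarantees this when the model is known, and rule (11) guarantees it from exact data satisfying the rank condition. Noisy data and explicit iteration bounds are left for future study.
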